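\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{float}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\var}{\mathrm{var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Definition}[theorem]{Definition}

\begin{document}

\title{A criterion far beyond Shearer's bound for linear instances of the variable-assignment Lopsided Lov\'asz Local Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the Lopsided Lov\'asz Local Lemma (LLLL), a $k$-SAT formula is satisfiable if each literal occurs in at most about $2^k/(ek)$ clauses. Harris constructed formulas on which Shearer's criterion, with the uniform distribution, gives essentially nothing more. He also showed that a criterion which looks at individual variables does better, by a factor $1+\Theta(1/k)$. His formulas are \emph{linear}: any two clauses have at most one literal in common.

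We show that on linear formulas one can gain a factor of order $k\log k$. For every $\epsilon>0$ and all large $k$, every linear $k$-SAT formula in which each literal occurs at most $(1-\epsilon)2^{k-1}\ln k$ times is satisfiable, and a solution can be found in expected polynomial time. This worst-case bound matches, including its leading constant, the density reached by Coja-Oghlan's algorithm for \emph{random} formulas. It follows from a general criterion for linear instances of the variable-assignment LLLL.

The criterion also shows that, for large $k$ and all $q\ge2$, every simple $k$-uniform hypergraph of edge degree at most $(1-\epsilon)kq^{k-1}\ln k$ is $q$-colorable. This improves the bound of Kozik \& Shabanov (2016), for a problem of Erd\H{o}s \& Lov\'asz, by a factor of order $\log k$.
\end{abstract}

\section{Introduction}
Suppose we have a probability space $\Omega$ and a finite family $\mathcal B$ of ``bad'' events, and we want an outcome in which none of them occurs. The Lov\'asz Local Lemma (LLL) \cite{el} provides one if each bad-event is unlikely and interacts with few others. In its lopsided form (LLLL) \cite{es}, only negative interactions are counted. Shearer \cite{shearer} found the best criterion that can be stated in terms of the probabilities and the graph of interactions. Any stronger criterion must use more information about the bad-events. This paper is about how much that information can be worth.

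\subsection{The variable-assignment setting}
Throughout, $\Omega$ is generated by independent variables $X_1,\dots,X_m$ with finite domains. An \emph{element} is a pair $z=(i,j)$ with $p_z=\Pr(X_i=j)>0$. Each bad-event $B$ is a conjunction of demands $X_i=j$ on distinct variables. We identify $B$ with the corresponding set of elements, and write $\var(B)$ for its set of variables.

We will use the LLL in the algorithmic form of Moser \& Tardos, which allows arbitrary events.

\begin{theorem}[\cite{el,mt}]
\label{mt-thm}
Consider $n$ events, each determined by a given subset of a finite collection of independent variables. Suppose that each has probability at most $p$ and shares variables with at most $d$ of the events, itself included. If $d\ge2$ and $epd\le1$, then repeatedly resampling the variables of a true event produces an outcome avoiding all $n$ events, after at most $n$ resamplings in expectation.
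\end{theorem}

Harris \cite{harris1} gave a criterion which keeps track of the variables on which bad-events disagree. One form of it is the following.

\begin{theorem}[\cite{harris1}]
\label{harris-thm}
The Moser-Tardos algorithm terminates with probability one if there is $\mu:\mathcal B\to[0,\infty)$ with
$$
\forall B\in\mathcal B\qquad \mu(B)\ge\Pr(B)\Bigl(\mu(B)+\prod_{(i,j)\in B}\Bigl(1+\sum_{j'\ne j}\ \sum_{B'\ni(i,j')}\mu(B')\Bigr)\Bigr).
$$
\end{theorem}

In \cite{harris2}, he proved that this can hold when Shearer's criterion fails. The examples are $k$-SAT formulas, and the relative gain on them is $\Theta(1/k)$. For the class of all formulas with a given bound on literal occurrences, the gain must tend to zero, since Gebauer, Szab\'o \& Tardos \cite{gst} showed that the LLLL is asymptotically tight there.

However, these two families of formulas look very different. The unsatisfiable formulas of \cite{gst} have heavily overlapping clauses, whereas two clauses in a formula of \cite{harris2} share at most one variable. So small overlaps do not rescue Shearer's criterion. We will show that they are of great help to a criterion which can see the variables.

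\subsection{A criterion for linear instances}
\begin{Definition}
The family $\mathcal B$ is \emph{linear} if any two distinct bad-events have at most one element in common. (They may disagree on any number of variables.) The \emph{load} of an element $z$ is
$$
\ell(z)=\sum_{B\ni z}\Pr(B)/p_z .
$$
\end{Definition}

When the bad-events involve $k$ variables each, the criteria above tolerate loads of order $1/k$. Our main result tolerates loads of nearly $\ln k$.

\begin{theorem}
\label{main-thm}
For every $\epsilon\in(0,1)$ there is $k_0$ such that the following holds for all integers $k\ge k_0$. Call a variable $i$ \emph{light} if $\ell(i,j)\le(1-\epsilon)\ln k$ for all its values $j$. Suppose that
\begin{enumerate}
\item $\mathcal B$ is linear;
\item every element $z$ has $p_z\le1/2$ and $\ell(z)\le k^2$;
\item every bad-event involves at most $k$ variables, of which at least $k/\ln k$ are light.
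\end{enumerate}
Then some assignment avoids $\mathcal B$. If the $p_z$ are rational, a randomized algorithm finds one in expected time polynomial in the size of the instance.
\end{theorem}

Section~\ref{app-sec} gives the applications and compares them with earlier bounds. The proof then has two parts. In Section~\ref{reduce-sec} we fix most of the variables, leaving a boolean formula with no short cycles and with clauses of width $k^{1-o(1)}$. In Section~\ref{flip-sec} we give a local procedure for this formula which fails on each clause with probability at most $e^{-k}$. This is small enough for Theorem~\ref{mt-thm} to remove the remaining failures.

Several ingredients come from earlier work. Repairing a violated clause by flipping a variable which no other clause needs is the idea behind Coja-Oghlan's algorithm for random formulas \cite{co}, and it is the source of the factor $\ln k$. Bresler \& Huang \cite{bh} simulated the first phase of that algorithm locally. Random sparsification was used by Duke, Lefmann \& R\"odl \cite{dlr} to pass from linear hypergraphs to hypergraphs without short cycles. We sparsify with a backtracking algorithm in the style of \cite{gkm,ais}, which erases a random part of each violation, as in the partial resampling of Harris \& Srinivasan \cite{hs}. Equalizing coins are a standard device in graph coloring \cite{mr}.

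Two difficulties are specific to the worst case. First, the signs are adversarial. As the formulas of \cite{harris2} illustrate, biases of order $1/k$ can then reinforce each other, so we keep every variable exactly unbiased. Second, our rounds of safe flips leave a clause violated far too often for the LLL to apply. A final step, which looks two moves ahead, drives this probability down.

\section{Satisfiability of linear formulas}
\label{app-sec}
A $k$-SAT formula is a set of clauses, each on $k$ distinct variables. We call it \emph{linear} if any two clauses have at most one literal in common. This includes the formulas in which any two clauses share at most one variable, which were studied by Scheder \cite{scheder}. Let $f'_{\rm lin}(k)$ be the largest $L$ such that every linear $k$-SAT formula with at most $L$ occurrences of each literal is satisfiable.

Under the uniform distribution, Shearer's criterion for the canonical lopsidependency graph fails on the linear formulas of \cite{harris2} at $L=(1+o(1))2^k/(ek)$. Theorem~\ref{harris-thm} stops at asymptotically the same point. Indeed, if every literal occurs exactly $L$ times, then the least value $\mu_0$ of $\mu$ satisfies $\mu_0\ge2^{-k}(1+L\mu_0)^k$, which forces $L\le2^k(1-1/k)^{k-1}/k$.

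\begin{theorem}
\label{sat-thm}
For $\epsilon\in(0,1)$ and $k\ge k_0(\epsilon)$, every linear $k$-SAT formula in which each literal occurs at most $(1-\epsilon)2^{k-1}\ln k$ times is satisfiable, and a solution can be found in expected polynomial time. In particular,
$$
f'_{\rm lin}(k)\ge(1-o(1))\,2^{k-1}\ln k .
$$
\end{theorem}
\begin{proof}
Use the uniform distribution, with one bad-event for each clause. Each clause contributes $2^{1-k}$ to the load of each of its elements, so every variable is light and Theorem~\ref{main-thm} applies.
\end{proof}

This exceeds the reach of both criteria by a factor $(e/2-o(1))\,k\ln k$.

A random formula with $(2^k\ln k)/k$ clauses per variable has $2^{k-1}\ln k$ occurrences per literal on average. Up to a factor $1+o(1)$, this is the density reached by the algorithm of \cite{co}, and also the density at which the solution space shatters \cite{aco}. Low-degree polynomial algorithms fail a constant factor above it \cite{bh}. Thus Theorem~\ref{sat-thm} attains, for every linear formula, the conjectured algorithmic limit for random ones.

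\subsection{Coloring simple hypergraphs}
A hypergraph is \emph{simple} if any two edges share at most one vertex. Its \emph{edge degree} is the maximum number of other edges meeting an edge. Erd\H{o}s \& Lov\'asz \cite{el} studied how sparse a simple $k$-uniform hypergraph can be if it has no proper $q$-coloring. The LLL gives a coloring up to edge degree about $q^{k-1}/e$. After a series of improvements, including \cite{szabo,kk}, Kozik \& Shabanov \cite{ks} reached $ckq^{k-1}$ for an absolute constant $c>0$. To our knowledge, this is the best previous bound for fixed $q$ and large $k$.

\begin{theorem}
\label{color-thm}
For $\epsilon\in(0,1)$, all $k$ sufficiently large in terms of $\epsilon$, and all $q\ge2$, every simple $k$-uniform hypergraph of edge degree at most $(1-\epsilon)kq^{k-1}\ln k$ can be properly colored from any lists of size $q$, in expected polynomial time.
\end{theorem}
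\begin{proof}
Color each vertex uniformly from its list. For each edge and each color common to its lists, take the bad-event that the whole edge receives this color. This family is linear, and the elements of a vertex $v$ have load at most $q^{1-k}\deg(v)$.

Over the vertices of an edge, these bounds sum to at most $(1-\epsilon+o(1))k\ln k$. So all loads are at most $k^2$. Also, each edge has at least $\epsilon k/3$ vertices whose loads are at most $(1-\epsilon/2)\ln k$. Now apply Theorem~\ref{main-thm} with $\epsilon/2$.
\end{proof}

In the opposite regime, where $k$ is fixed and $q\to\infty$, a gain of order $\log q$ is known \cite{fm}; see \cite{dmv} for recent work on the constant when there are no short cycles. We do not improve those results.

\begin{corollary}
As $k\to\infty$, a simple $k$-uniform hypergraph which is not $q$-colorable has at least $(1/2-o(1))q^{2k-4}\ln^2k$ edges, and an unsatisfiable linear $k$-SAT formula has at least $(1/2-o(1))4^{k-2}\ln^2k$ clauses.
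\end{corollary}
\begin{proof}
We use the trimming argument of \cite{el}. Delete from each edge a vertex of largest degree. The result is simple, $(k-1)$-uniform and not $q$-colorable. By Theorem~\ref{color-thm}, some vertex lies in $D\ge(1-o(1))q^{k-2}\ln k$ trimmed edges. The $D$ vertices deleted from these edges are distinct and have degree at least $D$. Any two of them share at most one edge, so they meet at least $D+(D-1)+\dots+1$ edges. For formulas, replace vertices by literals and use Theorem~\ref{sat-thm}.
\end{proof}

We do not determine the threshold for existence. Kostochka \& R\"odl \cite{kr} constructed simple hypergraphs of maximum vertex degree at most $\lceil kq^{k-1}\ln q\rceil$ which are not $q$-colorable. Taking $q=2$ gives $f'_{\rm lin}(k)=O(k2^k)$, so a gap of order $k/\log k$ remains.

\section{Constructing a formula $\Phi$ with no short cycles}
\label{reduce-sec}
From now on, fix an instance as in Theorem~\ref{main-thm}. All estimates are for $k$ sufficiently large in terms of $\epsilon$. We set
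$$
\Lambda=\lceil\ln k\rceil,\quad \theta=\Lambda^{-10},\quad K=\Bigl\lfloor\frac{\theta k}{10\Lambda}\Bigr\rfloor,\quad M=30\theta k,\quad g=\Lambda^8,\quad \omega=(1-\epsilon/2)\ln k .
$$
Note that $M=O(\Lambda K)$ and $Mg=30k/\Lambda^2$.

A \emph{cycle} of length $h\ge2$ in a formula consists of distinct clauses $C_1,\dots,C_h$ and distinct variables $x_1,\dots,x_h$, where $x_j$ occurs in $C_j$ and $C_{j+1}$ (indices modulo $h$). Copies of a repeated clause count as distinct.

\begin{Definition}
Consider a CNF formula whose variables are labeled \emph{early} or \emph{late}. The \emph{weight} of a clause $C$ with $a(C)$ early variables is
$$
w(C)=2^{1-|C|}\bigl(1+2^{2K-a(C)}\bigr).
$$
The formula is \emph{tame} if
\begin{itemize}
\item[(T1)] every clause has at most $M$ variables, of which at least $3K$ are late;
\item[(T2)] there is no cycle of length at most $g$;
\item[(T3)] for every literal, the clauses containing it have total weight at most $\omega$.
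\end{itemize}
\end{Definition}

We obtain a formula by giving each variable $X_i$ a \emph{state}, which consists of a role and a list of values. The states are drawn independently as follows. A light variable is early with probability $\theta$, late with probability $4\theta$, and otherwise \emph{fixed}. All other variables are fixed. Early and late variables are called \emph{free}.

A fixed variable lists one value, drawn from its own distribution. A free variable lists two distinct values, in such a way that each element $z$ is listed with probability $2p_z$, and two distinct elements $z,z'$ are both listed with probability at most $4p_zp_{z'}$. This is possible since $p_z\le1/2$: given marginals in $[0,1]$ with an integer sum, dependent rounding \cite{srin} efficiently samples a set of exactly that size, with those marginals and with negatively correlated memberships.

A bad-event $B$ \emph{survives} if all its elements are listed. We regard each free variable as boolean, ranging over its list. A survivor $B$ then gives a clause $C_B$ on its free variables, which says that one of them differs from the value demanded by $B$. Let $\Phi$ consist of these clauses. Any solution of $\Phi$, together with the fixed values, avoids $\mathcal B$.

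Each element $z$ is listed with probability at most $(1+5\theta)p_z$. So for each variable $i$,
\begin{equation}
\label{surv-eqn}
\sum_{B:\,i\in\var(B)}\Pr(B)\le k^2,\qquad \sum_{B:\,i\in\var(B)}\Pr(B\text{ survives})\le k^2e^{5\theta k}.
\end{equation}

To make $\Phi$ tame, we assign the states one at a time and backtrack when necessary. A variable without a state has an empty list.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\While{some variable has no state}
\State Draw a state for the first such variable $i$.
\If{the clause of a survivor $B$ violates (T1)}
\State Report $B$.
\ElsIf{the clauses of survivors $B_1,\dots,B_h$ form a cycle, where $h\le g$}
\State Report $(B_1,\dots,B_h)$, rotated so that $i\in\var(B_1)$.
\ElsIf{the survivors containing an element $z$ of a free variable have weight above $\omega$}
\State Choose a survivor $B_0\ni z$ with $i\in\var(B_0)$.
\State Draw $k$ other survivors $B_1,\dots,B_k\ni z$ without replacement, in proportion to weight.
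\State Report $(z,B_0,\dots,B_k)$.
\EndIf
\State Erase the states of all variables in the reported bad-events, if there are any.
\EndWhile
\end{algorithmic}
\caption{Choosing the states}
\label{alg1}
\end{algorithm}

The formula is tame at the start of every iteration. Indeed, any new violation involves a new survivor, and hence the variable $i$. So the required choices exist and the state of $i$ is erased, and erasing states only removes clauses.

For each report $\rho$ which can be made at variable $i$, we define a function $\phi_\rho$ of the states of the variables it erases. For a report $B$, it is the indicator that $B$ survives and violates (T1). For a report $(B_1,\dots,B_h)$, it is the indicator that these bad-events survive, satisfy (T1), and form a cycle in this order. For a report $(z,B_0,\dots,B_k)$, it is
$$
\phi_\rho=\mathbf 1[\text{the variable of $z$ is free and $B_0,\dots,B_k$ survive}]\ \prod_{j=1}^k\frac{w(C_{B_j})}{\omega-1}.
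$$
In each case $\phi_\rho$ bounds the probability of reporting $\rho$, given the current states. In the third case this is because (T1) gives $w(C)\le2^{2-K}$, so weight at least $\omega-1$ is available at each draw.

\begin{proposition}
\label{charge-prop}
For each variable $i$ we have $\sum_\rho\bE[\phi_\rho]\le e^{-K}$. Here the sum is over the reports which can be made at $i$, and the expectation is over independent states.
\end{proposition}
\begin{proof}
\emph{Reports of the first kind.} Let $a$ and $b$ count the early and late variables of $B$. Given the roles, $B$ survives with probability $2^{a+b}\Pr(B)$. Since $B$ has between $k/\Lambda$ and $k$ light variables,
\begin{align*}
\bE\bigl[2^{a+b}\mathbf 1[b<3K]\bigr]&\le8^{3K}\,\bE[2^a4^{-b}]\le8^{3K}(1-2\theta)^{k/\Lambda}\le e^{-13K},\\
\bE\bigl[2^{a+b}\mathbf 1[a+b>M]\bigr]&\le2^{-M}\,\bE[4^{a+b}]\le2^{-M}(1+15\theta)^k\le e^{-5\theta k}.
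\end{align*}
By (\ref{surv-eqn}), these reports contribute at most $2k^2e^{-13K}$.

\emph{Reports of the second kind.} We sum over $B_1,\dots,B_h$ in turn, exposing the states of their variables as we go. The sum over $B_1$ is bounded by (\ref{surv-eqn}). Suppose that $B_1,\dots,B_{j-1}$ survive and satisfy (T1). The exposed variables list at most $2kg$ elements, and $B_j$ must contain at least one of them. The choices of $B_j$ with exactly one exposed variable have total conditional survival probability at most $2kg\cdot k^2e^{5\theta k}$.

By linearity, at most $(2kg)^2$ bad-events contain two of these elements. Consider one of them which can still survive and is not among $B_1,\dots,B_{j-1}$. It has at most $Mg$ exposed free variables. On each of its exposed fixed variables it agrees with one of $B_1,\dots,B_{j-1}$, so by linearity there are at most $g$ of those. Thus at least $k/\Lambda-Mg-g$ of its variables are unexposed, and each lists the required value with probability at most $0.6$. These choices of $B_j$ therefore contribute at most $(2kg)^2e^{-k/(3\Lambda)}$.

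The last bad-event of a cycle has two exposed variables. So the total for this kind of report is at most
$$
g\,(k^4e^{5\theta k})^g\,(2kg)^2e^{-k/(3\Lambda)}\le e^{-k/(4\Lambda)}.
$$

\emph{Reports of the third kind.} Condition on a free state for the variable of $z$ which lists $z$. In particular this variable is light. For an element $z'$, let $\psi_{z'}$ be the indicator that $z'$ is listed, divided by the size of the list. Let $\psi'_{z'}$ be the same quantity, halved if the variable is early. Then $\bE[\psi_{z'}]=p_{z'}$, while $\bE[\psi'_{z'}]$ is $(1-\theta/2)p_{z'}$ for a light variable and $p_{z'}$ otherwise. For $B\ni z$,
\begin{equation}
\label{psi-eqn}
\mathbf 1[B\text{ survives}]\,w(C_B)\le\prod_{z'\in B-z}\psi_{z'}+4^K\prod_{z'\in B-z}\psi'_{z'}.
\end{equation}
The right side has expectation at most $(1+2\cdot4^Ke^{-5K})\Pr(B)/p_z$.

Multiply the right sides of (\ref{psi-eqn}) for $B_1,\dots,B_k$ with the indicator that $B_0$ survives, and expand. Each term factors over the variables. By linearity, the sets $B_j-z$ are pairwise disjoint. So a variable occurring in three of them gives a factor of zero. A variable occurring in two of them, through elements $z'\ne z''$, gives a factor with expectation at most $20\theta p_{z'}p_{z''}$. This is less than the product of the two separate expectations. Hence we get an upper bound by treating $B_0,\dots,B_k$ as conditionally independent. By (\ref{surv-eqn}), the total is at most
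$$
k\cdot k^2e^{5\theta k}\Bigl(\frac{(1+o(1))(1-\epsilon)\ln k}{\omega-1}\Bigr)^k\le k^3e^{5\theta k}(1-\epsilon/3)^k\le e^{-\epsilon k/4}.
$$

The three contributions sum to at most $e^{-K}$.
\end{proof}

\begin{proposition}
\label{tame-prop}
Algorithm~\ref{alg1} terminates with a tame formula after $O(m+k^2)$ iterations in expectation.
\end{proposition}
\begin{proof}
The \emph{log} of the first $N$ iterations lists, for each one, its report or the fact that there was none. The log determines which variables have states at each time. For a log $\mathcal L$, let $W(\mathcal L)$ be the product of $\bE[\phi_\rho]$ over its reports. We claim that, for any states $\tau$ of the currently assigned variables,
$$
\Pr(\text{the log is }\mathcal L\text{ and the current states are }\tau)\le W(\mathcal L)\Pr(\tau),
$$
where $\Pr(\tau)$ refers to independent states. This follows by induction on $N$. Drawing a new state preserves the inequality. A report $\rho$ multiplies the left side by at most $\phi_\rho$, and summing over the erased states then gives the factor $\bE[\phi_\rho]$.

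In particular $\mathcal L$ has probability at most $W(\mathcal L)$. A report erases at most $2k^2$ states, so a log of length $N$ has $J(\mathcal L)\ge(N-m)/(2k^2)$ reports. By Proposition~\ref{charge-prop}, $\sum_{\mathcal L}e^{J(\mathcal L)}W(\mathcal L)\le(1+e^{1-K})^N$. So the algorithm performs $N$ iterations with probability at most
$$
\exp\Bigl(Ne^{1-K}-\frac{N-m}{2k^2}\Bigr)\le\exp\Bigl(-\frac{N-2m}{4k^2}\Bigr).
$$
Summing over $N\ge2m$ gives the result.
\end{proof}

\section{Satisfying a tame formula}
\label{flip-sec}
Let $\Phi$ be any tame formula. We start from a uniformly random assignment, flip some early variables over $R$ rounds, and then flip some late variables in a final step. No satisfied clause will ever become violated.

We say that $x$ \emph{supports} a clause $C$ if the literal of $x$ in $C$ is currently true. The clause is \emph{critical} for $x$ if $x$ is its only supporter.

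\subsection{Flipping the early variables}
Let $s=1/\lceil2e^\omega\rceil$, so that $Ks\ge k^{\epsilon/3}$. Define
$$
y_t=(1+\Lambda^{-4})^t-1,\qquad \alpha_t=\frac{4(y_t-y_{t-1})}{Ks},\qquad d_t=\min\Bigl(1,\frac{\Lambda}{1+y_{t-1}}\Bigr).
$$
Let $R$ be minimal with $y_R\ge k^{\epsilon/4}$. Then $R\le\Lambda^5$ and $y_R\le2k^{\epsilon/4}$, and so $\alpha_1+\dots+\alpha_R\le1$. We also have
\begin{equation}
\label{step-eqn}
M\alpha_td_ts\le\frac{4M}{\Lambda^3K}=O(\Lambda^{-2}).
\end{equation}

Each variable $x$ independently receives a \emph{seed}. This consists of a uniform initial value, an independent round $r(x)$, and, if $r(x)$ is finite, three coins. An early variable has $r(x)=t$ with probability $\alpha_t$ for $t=1,\dots,R$, and otherwise $r(x)=\infty$. A late variable has $r(x)=\infty$. Given the value and the round, the coins are independent, with biases specified below.

\begin{algorithm}[H]
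\begin{algorithmic}[1]
\State Call $x$ \emph{wanted} if it lies in a violated clause or its first coin is heads.
\State Call $x$ \emph{safe} if no clause is critical for $x$ and its second coin is heads.
\State The \emph{candidates} are the variables with $r(x)=t$ which are wanted and safe.
\State A clause \emph{blocks} $x$ if $x$ supports it and all its other supporters are candidates.
\State Call $x$ \emph{clear} if no clause blocks $x$ and its second and third coins are heads.
\State Simultaneously flip all $x$ which are wanted and clear.
\end{algorithmic}
\caption{Round $t$, applied to the variables $x$ with $r(x)=t$}
\label{alg2}
\end{algorithm}

A clause which is critical for $x$ blocks $x$, so only candidates are flipped. A clause which loses a supporter has another supporter that is not a candidate, so it remains satisfied.

We will choose the coins so that $x$ is wanted, safe and clear with probabilities exactly $d_t$, $s$ and $s/2$, whatever its initial value. For each clause $C$ with $a=a(C)\ge1$, define the following numbers recursively in $t$, in the order shown:
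\begin{align*}
P_t&=2^{1-|C|}(1-2y_{t-1}/K)^{a-1},\\
\beta_t&=\frac s2\sum_{r<t}\alpha_r\Bigl(\frac{d_r}{1-Q'_r}+\frac{1-d_r}{1-P_r}-1\Bigr),\\
Q_t&=2^{1-|C|}(1+\beta_t)^{a-1},\\
\gamma_t&=\alpha_td_ts/(1-Q_t),\\
Q'_t&=2^{1-|C|}(1+\beta_t+\gamma_t)^{a-1}.
\end{align*}
We write $P_t(C)$, and so on, to indicate the clause. The numbers $P_t$, $Q_t$ and $Q'_t$ will be the probabilities that $C$ is violated, critical and blocking. The term $\beta_t$ is a very small correction for the influence of $C$ on its own variables.

Suppose that $r(x)=t$ and that $z$ is the initially true literal of $x$. The coins of $x$ have heads probabilities $\pi_1,\pi_2,\pi_3$ given by
\begin{equation}
\label{coin-eqn}
\begin{gathered}
(1-\pi_1)\prod_{C\ni\neg z}(1-P_t(C))=1-d_t,\\
\pi_2\prod_{C\ni z}(1-Q_t(C))=s,\qquad\quad \pi_2\pi_3\prod_{C\ni z}(1-Q'_t(C))=s/2 .
\end{gathered}
\end{equation}

\begin{proposition}
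\label{coin-prop}
For $t\le R+1$ we have $0\le\beta_t\le2^{-K}$. For $t\le R$, the solution of (\ref{coin-eqn}) has $\pi_1,\pi_2,\pi_3\in[0,1]$.
\end{proposition}
\begin{proof}
Suppose inductively that $0\le Q'_r\le2^{2-|C|}$ for all $r<t$. Then each bracket in the definition of $\beta_t$ lies in $[0,2^{3-|C|}]$. As $|C|\ge3K$, we get $0\le\beta_t\le2^{-K}$. Hence $\gamma_t\le2\alpha_td_ts$, and (\ref{step-eqn}) gives
$$
2^{1-|C|}\le Q_t\le Q'_t\le2^{1-|C|}\bigl(1+O(\Lambda^{-2})\bigr).
$$
This continues the induction.

By (T3) we have $\sum_{C\ni z}2^{1-|C|}\le\omega\le\Lambda$. Therefore
$$
\prod_{C\ni z}(1-Q_t(C))\ge e^{-\omega-o(1)}\ge s,\qquad \prod_{C\ni z}\frac{1-Q'_t(C)}{1-Q_t(C)}\ge1-O(1/\Lambda)\ge\frac12 .
$$
So $\pi_2,\pi_3\in[0,1]$. For $\pi_1$, note that every clause $C$ and every $a'\ge\max(0,a(C)-1)$ satisfy
\begin{equation}
\label{viol-eqn}
2^{1-|C|}(1-2y_{t-1}/K)^{a'}\le w(C)\,e^{-y_{t-1}}\qquad(t\le R+1).
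\end{equation}
Indeed, if $a(C)\ge K$ then $a'\ge K/2$, and otherwise $w(C)\ge2^K2^{1-|C|}$. By (T3), it follows that $1-\prod_{C\ni\neg z}(1-P_t(C))\le\min(1,\omega e^{-y_{t-1}})\le d_t$.
\end{proof}

\subsection{Computing the probabilities in an acyclic formula}
For the rest of this section, all probabilities are computed for a tame formula with no cycles at all. Deleting a variable $x$ from its incidence forest leaves one component for each clause $C$ containing $x$. We call this component a \emph{true branch} of $x$ if $x$ initially supports $C$, and a \emph{false branch} otherwise.

Condition on the initial value of $x$ and on $r(x)$, where $r(x)\ge t$. Before round $t$, the variable $x$ is never flipped and is never a candidate. So the assignment in each branch at the start of round $t$ is determined by the seeds in that branch. The same holds for the event that $C$ blocks $x$ in round $t$, since the candidacy of another supporter of $C$ is decided within the branch. In particular, \emph{these events are independent for different branches}.

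We refer to the end of round $R$ as the start of round $R+1$.

\begin{proposition}
\label{tree-prop}
Let $1\le t\le R+1$. Condition on the initial value of $x$ and on $r(x)$, where $r(x)\ge t$, and let $C$ contain $x$.
\begin{enumerate}
\item Suppose $x$ does not support $C$. Then $C$ is violated at the start of round $t$ with probability $2^{1-|C|}(1-2y_{t-1}/K)^{a'}$, where $a'$ counts the early variables of $C$ other than $x$.
\item Suppose $x$ supports $C$. Then, up to the choice of candidates in round $t$, the subtrees at the other variables of $C$ evolve independently, as if $C$ were absent (with the same seeds). At the start of round $t$, an early variable $u\ne x$ of $C$ fails to support $C$ with probability $(1+\beta_t(C))/2$. For $t\le R$, it is both a supporter and a candidate with probability $\gamma_t(C)/2$.
\item If $r(x)=t\le R$, then $x$ is wanted, safe and clear with probabilities $d_t$, $s$ and $s/2$. The first event depends only on its first coin and its false branches. The other two depend only on its remaining coins and its true branches.
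\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $t$.

For part 1, recall that a satisfied clause stays satisfied, and that a variable in a violated clause is wanted. So $C$ is violated at the start of round $t$ exactly when it is violated initially and none of its variables $u$ with $r(u)<t$ is clear. The clause $C$ lies in a false branch of each such $u$, so by part 3 for earlier rounds these conditions are independent for different $u$. A late variable meets its condition with probability $1/2$. An early one does so with probability $\frac12(1-\frac s2\sum_{r<t}\alpha_r)=\frac12(1-2y_{t-1}/K)$.

Now suppose that $x$ supports $C$. Before round $t$ and at its start, $C$ is not violated and is not critical for any $u\ne x$. Before round $t$ it does not block any $u\ne x$, as $x$ is not a candidate. This gives the independence in part 2.

Let $u$ be a variable of $C$ with $r(u)=r<t$. The branches of $u$ are independent, so disregarding $C$ removes the corresponding factor from (\ref{coin-eqn}). Hence $u$ is flipped with probability
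$$
d_r\cdot\frac{s/2}{1-Q'_r(C)}\qquad\text{or}\qquad\Bigl(1-\frac{1-d_r}{1-P_r(C)}\Bigr)\frac s2,
$$
according as it does or does not support $C$ initially. Averaging over its initial value and its round gives the probability $(1+\beta_t(C))/2$.

So far we have shown, for every variable with round $t$, that a clause it does not support is violated with probability $P_t$, and that a clause it supports is critical with probability $Q_t$. By (\ref{coin-eqn}), it is wanted with probability $d_t$ and, independently, safe with probability $s$.

Apply this to $u$, again disregarding $C$. It is a supporter and a candidate with probability $\frac12\alpha_td_ts/(1-Q_t(C))=\gamma_t(C)/2$, which completes part 2. If $r(x)=t$, it follows that $C$ blocks $x$ with probability $Q'_t(C)$. By (\ref{coin-eqn}), $x$ is clear with probability $s/2$.
\end{proof}

\subsection{Flipping the late variables}
The following definitions refer to the assignment after round $R$. They make sense for any tame formula.

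Let $F_1$ be the set of late variables in violated clauses. Let $F_2$ be the set of late variables which occur, as non-supporters, in a clause that is critical for a member of $F_1$. Put $F=F_1\cup F_2$.

A clause supported by a late variable $x$ is \emph{anchored} for $x$ if it has a supporter outside $F\cup\{x\}$. We call $x$ \emph{loose} if every clause it supports is anchored for $x$. We call $x$ \emph{movable} if every clause it supports is either anchored for $x$, or is critical for $x$ and contains another late variable which is loose.

\emph{The final step flips all loose variables of $F$ and all movable variables of $F_1$.}

This violates no satisfied clause. For, suppose that a supporter $x$ of $C$ is flipped. If $C$ is anchored for $x$, it keeps a supporter outside $F$. Otherwise $x\in F_1$, and $C$ is critical for $x$ and contains a loose late variable $u\ne x$. Then $u\in F_2$, so $u$ is flipped and becomes a supporter.

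\begin{proposition}
\label{final-prop}
In an acyclic tame formula, each clause is violated after the final step with probability at most $e^{-k}$.
\end{proposition}
\begin{proof}
Condition on the value of a late variable $x$. Whether $x\in F$ is determined by its false branches. Whether $x$ is loose or movable is determined by its true branches.

By Proposition~\ref{tree-prop}(1), (\ref{viol-eqn}) and (T3), we have $\Pr(x\in F_1)\le\nu$, where $\nu=\omega e^{-y_R}$. Next, take a clause $C\ni x$ not supported by $x$, and another late variable $x'$ of $C$. By Propositions~\ref{coin-prop} and \ref{tree-prop}(2), $C$ is critical for $x'$ with probability at most $2^{2-|C|}$. Given this, $x'\in F_1$ with probability at most $\nu$. Summing over $C$ and $x'$ gives
$$
\Pr(x\in F)\le(1+2M\omega)\nu\le\eta,\qquad\text{where }\eta=ke^{-k^{\epsilon/4}}.
$$

Now let $C$ be a clause supported by $x$. It is not anchored for $x$ exactly when each of its other variables is a non-supporter or lies in $F$. By Proposition~\ref{tree-prop}(2), these conditions are independent. Each has probability at most $(1+2^{-K})/2$ for an early variable, and at most $(1+\eta)/2$ for a late one. Thus
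\begin{equation}
\label{anchor-eqn}
2^{1-|C|}\le\Pr(C\text{ is critical for }x)\le\Pr(C\text{ is not anchored for }x)\le2^{1-|C|}(1+\zeta),
\end{equation}
where $\zeta=(1+2^{-K}+\eta)^M-1\le k^2e^{-k^{\epsilon/4}}$. Since the true branches are independent, (T3) shows that $x$ is loose with probability at least $e^{-\omega-o(1)}\ge s$.

There are two ways in which $C$ can prevent $x$ from being movable. It may be neither anchored nor critical, which by (\ref{anchor-eqn}) has probability at most $2^{1-|C|}\zeta$. Or it may be critical, with no other loose late variable. Given that $C$ is critical for $x$, the true branches of its other late variables are disjoint and their seeds are unconditioned. There are at least $K$ such variables, so this has probability at most $2^{2-|C|}(1-s)^K$. Summing over $C$,
$$
\Pr(x\text{ is not movable})\le\omega\bigl(\zeta+2e^{-Ks}\bigr)\le e^{-k^{\epsilon/5}}.
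$$

Finally, suppose that a clause $C_0$ is violated after the final step. It was then violated after round $R$. So its late variables are all non-supporters, they all lie in $F_1$, and none of them is movable. There are at least $3K$ of them. Given that they are non-supporters, their true branches are disjoint. The probability is therefore at most $\exp(-3Kk^{\epsilon/5})\le e^{-k}$.
\end{proof}

\section{Removing the remaining failures}
We now combine the two parts.

\begin{proof}[Proof of Theorem~\ref{main-thm}]
By Proposition~\ref{tame-prop}, it suffices to satisfy a tame formula $\Phi$. Draw the seeds, run the $R$ rounds and the final step, and let $E_C$ be the event that the clause $C$ is violated at the end.

Call two clauses adjacent if they share a variable. The distribution of a seed depends only on the clauses containing its variable. Each round, and the final step, uses information from a bounded distance. So there is a radius $D=O(R)$ such that $E_C$ is determined by the seeds in the subformula $\Phi_C$ of clauses within distance $D$ of $C$, and has the same probability when the procedure is run on $\Phi_C$ alone.

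The formula $\Phi_C$ is tame. If it had a cycle, then breadth-first search from $C$ would give one of length at most $2D+2$. But $2D+2\le g$, since $R\le\Lambda^5$. So $\Phi_C$ is acyclic, and Proposition~\ref{final-prop} gives $\Pr(E_C)\le e^{-k}$.

By (T1) and (T3), a clause meets at most $M\omega2^M\le3^M$ clauses, itself included. Two events $E_C,E_{C'}$ share a seed only if $C$ and $C'$ are within distance $2D+1\le g$. So each event shares seeds with at most $3^{Mg}=e^{O(k/\Lambda^2)}$ of them. Theorem~\ref{mt-thm} now gives seeds for which no $E_C$ occurs, and hence a solution of $\Phi$.

It remains to check the running time. Each bad-event has probability at most $2^{-k/\Lambda}$. So if $|\mathcal B|\le2^{k/\Lambda-1}$, a sample from $\Omega$ avoids $\mathcal B$ with probability at least $1/2$, and we simply sample until it does. Otherwise $2^{k/\Lambda}$ is at most twice the size of the instance. The recursion defining $P_t,Q_t,Q'_t$ has $R$ levels, each of which multiplies bit lengths by $k^{O(1)}$. These numbers thus have $k^{O(R)}\le2^{k/\Lambda}$ bits, and the coin biases can be computed exactly in polynomial time. An iteration of Algorithm~\ref{alg1} and a run of the flipping procedure each take expected polynomial time. The expected number of iterations is $O(m+k^2)$, and the expected number of resamplings is at most $|\mathcal B|$.
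\end{proof}

\end{document}
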